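# On the Exact Optimality of the Kautz–Singleton Construction for Sparse Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-adaptive combinatorial group testing, a $(d,\nu)$-disjunct matrix identifies up to $d$ defectives among $n$ items and detects up to $\nu$ wrong outcomes. When a test may include at most $\rho$ items, the Kautz–Singleton construction handles $n=q^{l+1}$ and $\rho=q^l$ with $(ld+\nu+1)q$ tests. Inan, Kairouz and Özgür proved that it is an exactly optimal disjunct matrix for $l=1$. For $l\ge2$, their lower bound is smaller by a factor of up to $l$.

We ask how many of these tests are wasted. Fix $d\ge2$, $l\ge2$ and $\nu$, and let $q$ be sufficiently large. We show that the construction is never optimal when $\nu=0$, but that it wastes at most *one* test if $l=2$ or if $d$ is large in terms of $l$. For $l=2$, it wastes one test exactly when $\nu(d+\nu+1)\le d^2+d/3$. For $l\ge3$, we locate the corresponding noise threshold asymptotically in $d$. We also determine the minimum number of tests of a $(d,\nu)$-disjunct matrix up to a factor $1+o(1)$ whenever $d+\nu=n^{o(1)}$ and $\rho=o(n/d^2)$.

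## I. Introduction

Group testing locates at most $d$ defective items among $n$ by testing pools, where a pool is positive if it contains a defective. The problem goes back to Dorfman's work on blood screening [2]. When the pools are fixed in advance and the answer must always be correct, the standard designs are the disjunct matrices of Kautz and Singleton [3]. Their noise-tolerant version, the $(d,\nu)$-disjunct matrices, also detect up to $\nu$ wrong outcomes.

Dilution or equipment often limits a test to $\rho$ items. Let $t(d,\nu,n,\rho)$ be the least number of tests of a $(d,\nu)$-disjunct matrix under this limit. Inan, Kairouz and Özgür [1] observed that the Kautz–Singleton construction over a large field suits this setting. For a prime power $q\ge ld+\nu+1$, they proved
$$(d+\nu+1)q\ \le\ t(d,\nu,q^{l+1},q^l)\ \le\ (ld+\nu+1)q .$$
The construction is therefore order-optimal for each fixed $l$, and exactly optimal for $l=1$. Is it also exactly optimal for $l\ge2$? If not, how many tests does it waste?

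Without noise, it is not optimal for any $d,l\ge2$ once $q$ is large (Theorem 1). The loss, however, is often as small as it could be. If $l=2$, or if $d$ is large in terms of $l$, then for all large $q$,
$$t(d,0,q^{l+1},q^l)=(ld+1)q-1 .$$
Enough noise restores exact optimality. For $l=2$ and all $d\ge2$, $\nu\ge0$, we prove that for large $q$,
$$t(d,\nu,q^3,q^2)=\begin{cases}(2d+\nu+1)q-1&\text{if }\nu(d+\nu+1)\le d^2+d/3,\\ (2d+\nu+1)q&\text{otherwise}\end{cases}$$
(Theorem 2). The change occurs near $\nu/d=(\sqrt5-1)/2$. Theorem 3 gives the limiting threshold for each $l\ge3$ as $d$ grows. The test is saved by letting a small fraction of the items take part in $d$ fewer tests than the others.

Mixing these two column weights also settles the asymptotics for general test sizes, provided $d+\nu=n^{o(1)}$ and $\rho=o(n/d^2)$ (Theorem 5). For example, if $\rho=\Theta(n^\alpha)$ with $\frac{l-1}{l}<\alpha<\frac{l}{l+1}$, then
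$$t(d,\nu,n,\rho)=(1+o(1))\,(ld+\nu+1)\,\frac n\rho .$$
The leading coefficient is thus a staircase in $\alpha$, with steps at the Kautz–Singleton parameters. We also find the curve along which each step is climbed.

### A. Comparison with Prior Work

Table I compares our results with those of [1], which are the best that we know of in these regimes.

| Setting | Lower bound in [1] | Upper bound in [1] | This paper |
|---|---|---|---|
| $n=q^3$, $\rho=q^2$, $q$ large | $(d+\nu+1)q$ | $(2d+\nu+1)q$ | Exact value for all $d\ge2$, $\nu\ge0$ |
| $n=q^{l+1}$, $\rho=q^l$, $l\ge3$, $\nu=0$, $d$ and $q$ large | $(d+1)q$ | $(ld+1)q$ | Exactly $(ld+1)q-1$ |
| $\rho=\Theta(n^\alpha)$, $\frac{l-1}l<\alpha<\frac l{l+1}$, $d+\nu$ polylogarithmic | $(d+\nu+1)\frac n\rho$ | $O((d+\nu)\frac n\rho)$, randomized | $(1+o(1))(ld+\nu+1)\frac n\rho$, explicit |

*Table I. Bounds on $t(d,\nu,n,\rho)$.*

Search with bounded tests was proposed by Rényi and solved for one defective by Katona [4]. D'yachkov and Rykov [5] proved the noiseless form of the lower bound above and attained it for special parameters. Benevides et al. [6] treat constant $\rho$ when the number of defectives is known. For $d=1$, which we exclude, disjunct matrices are completely separating systems, studied with bounded test size in [7]. Our Theorem 4 is in the spirit of the Kleitman–Milner bound on the average set size of an antichain [8]. Size-constrained tests with a small error probability, a different problem, are studied in [9], [10].

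For constant column weight, the largest disjunct matrices were determined asymptotically by Erdős, Frankl and Füredi [11] and by Frankl and Füredi [12]. Recent advances are due to Chin [13] and, for separable matrices, to Liu, Shangguan and Zhang [14]. A limit on test size bounds only the *average* column weight, so we must allow all weights at once.

Several of our tools come from earlier work. Private sets, and the fact that a private $l$-set makes the $(l+1)$-sets containing it unusable, appear in [11], [13]. Coloring at random before packing is the method of [12], [14], and cyclic packings are familiar as optical orthogonal codes [21]. The graph inequality behind Theorem 2 is due to Füredi and Zhao [15]. Appendix B uses the passage from matchings to fractional covers of Alon et al. [16], and a switching argument of Daykin and Häggkvist [17].

### B. Paper Organization

Section II collects definitions and known tools. Section III presents the exact results and then the results for general test sizes. Section IV lists what remains open. Three longer proofs are in the Appendix.

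## II. Preliminaries

Throughout, $d\ge2$ and $\nu\ge0$ are integers. We write
$$w_k=kd+\nu+1,\qquad (a)_k=a(a-1)\cdots(a-k+1).$$
The rows of a binary matrix are tests and its columns are items. We identify a column with the set of rows in which it has a one. The *weight* of a row or column is its number of ones.

### A. Disjunct Matrices with Sparse Tests

**Definition 1.** A binary matrix is *$(d,\nu)$-disjunct* if every column has at least $\nu+1$ elements outside the union of any $d$ or fewer other columns.

Thus $t(d,\nu,n,\rho)$ is the least number of rows of such a matrix with $n$ columns and row weights at most $\rho$. A column of weight $w_k$ satisfies the definition if it meets every other column in at most $k$ rows. All our constructions use this criterion.

**Proposition 1** ([1]). *If $\rho\ge w_1/(\nu+1)$, then $t(d,\nu,n,\rho)\ge w_1n/\rho$. For smaller $\rho$ it equals $(\nu+1)n$.*

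**Lemma 1.** *If a $(d,\nu)$-disjunct matrix has $n$ columns, $t_0$ rows and $W$ ones, then $t(d,\nu,n,\rho)\le W/\rho+t_0$.*

*Proof.* Split each test of size $m$ into $\lceil m/\rho\rceil$ tests of size at most $\rho$. If a test contains an item and avoids a given set of items, so does one of its pieces. ∎

### B. Disjunct Matrices from Codes

Take a code of length $w$ over $\mathbb F_Q$ and replace each symbol by a unit vector of length $Q$. The resulting matrix has $w$ *blocks* of $Q$ rows, and each column has one element in each block. Two columns share one row for each position in which their codewords agree.

The Kautz–Singleton matrix $\mathrm{KS}(Q,k)$ arises from the polynomials of degree at most $k$, evaluated at $w_k\le Q$ points. It is $(d,\nu)$-disjunct, with $w_kQ$ rows, $Q^{k+1}$ columns and row weight $Q^k$. The $Q$ polynomials $f+c$, $c\in\mathbb F_Q$, cover each row once. For any $m\le Q^{k+1}$ we can therefore keep $m$ columns with row weights at most $\lceil m/Q\rceil$.

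### C. Matchings and Private Sets

A *matching* is a family of pairwise disjoint sets. We use two known theorems.

**Proposition 2** (Frankl [19]). *If $v\ge k(m+1)$, a family of $k$-subsets of a $v$-set with no matching of size $m+1$ has at most $m\binom{v-1}{k-1}$ members.*

**Proposition 3** (Kahn [20]). *For every $k$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let the edges of a $k$-uniform hypergraph have weights $y_E\ge0$, with total weight at most $1$ through each vertex and at most $\delta$ through each pair of vertices. Then there is a matching of size at least $(1-\varepsilon)\sum_E y_E$.*

A subset of a column is *private* if no other column contains it.

**Lemma 2.** *Consider a column of weight $v$ in a $(d,\nu)$-disjunct matrix.*

*(a) If $k\ge1$ and $w_{k-1}\le v<w_k$, then at least a fraction $1/d$ of its $k$-subsets are private.*

*(b) Let $k\ge2$ and $v=w_k-s$ with $s\ge1$, and suppose the column has no private set of size less than $k$. Then $s\le d$, its non-private $k$-subsets contain no matching of size $d-s+1$, and it has at least $\frac sd\binom{w_{k-1}}k$ private $k$-subsets.*

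*Proof.* By Definition 1, $v\ge w_0$, and $d$ non-private subsets cannot cover $v-\nu$ elements of the column.

In (a) we have $k\le v$ and $v-\nu\le kd$, so some $d$ subsets of size $k$ cover at least $v-\nu$ elements. Apply a random permutation of the column to them. Each image is uniformly distributed, and at least one is private.

In (b), part (a) gives $s\le d$. A matching of $d-s+1$ non-private $k$-sets, together with $s-1$ further disjoint sets of size $k-1$, would cover $kd-s+1=v-\nu$ elements. So there is no such matching. By Proposition 2, the number of private $k$-subsets is at least
$$\binom vk-(d-s)\binom{v-1}{k-1}=\frac{(k-1)s+\nu+1}{k}\binom{v-1}{k-1}\ge\frac sd\cdot\frac{w_{k-1}}k\binom{w_{k-1}-1}{k-1}.\qquad∎$$

## III. Main Results

### A. The Kautz–Singleton Parameters

In this subsection $l\ge2$, $n=q^{l+1}$ and $w=w_l$. The number of wasted tests is
$$\Delta(q)=wq-t(d,\nu,q^{l+1},q^l).$$
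Our results hold for all large integers $q$, whether or not they are prime powers. Put
$$\beta=\frac{(w)_{l+1}}{w^{l+1}},\qquad \lambda=\frac{d\,w^l}{(w-d)_l},\qquad \gamma_0=1-\beta^{1/(l+1)}\ \ge\ \frac{1-\beta}{l+1}.$$

The columns of $\mathrm{KS}(q,l)$ cover only about a fraction $\beta$ of all $(l+1)$-sets of rows. The next lemma, proved in Appendix A, lets us spend the remainder on lighter columns. An *orbit* is the family of translates of a subset of $\mathbb Z_t$. It is *full* if it has $t$ members.

**Lemma 3.** *Fix $d$, $\nu$, $k\ge2$ and $0<\gamma<1$. As $t\to\infty$, there is a $(d,\nu)$-disjunct matrix with row set $\mathbb Z_t$ whose columns form*
$$(\gamma-o(1))\frac{t^{k-1}}{(w_{k-1})_k}\qquad\text{and}\qquad\big((1-\gamma)^{k+1}-o(1)\big)\frac{t^{k}}{(w_k)_{k+1}}$$
*full orbits of sets of sizes $w_{k-1}$ and $w_k$, respectively.*

A full orbit of $v$-sets adds exactly $v$ to every row weight. This exact balance makes it possible to save a single test.

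**Theorem 1.** *Fix $d,l\ge2$ and $\nu\ge0$. For every integer $h$ with $0\le h<\lambda\gamma_0$, we have $\Delta(q)\ge h$ for all sufficiently large $q$. In particular, if $\nu=0$, then $\Delta(q)\ge1$ for all sufficiently large $q$.*

*Proof.* Let $t=wq-h$, choose $\gamma$ with $h/\lambda<\gamma<\gamma_0$, and apply Lemma 3 with $k=l$. Since $(1-\gamma)^{l+1}>\beta$, there are more than $\lceil n/t\rceil$ orbits of weight $w$. Keep all orbits of weight $w-d$, add orbits of weight $w$ until there are $\lceil n/t\rceil$ in all, and delete the surplus columns. Every row has weight at most
$$w\Big\lceil\frac nt\Big\rceil-d(\gamma-o(1))\frac{t^{l-1}}{(w-d)_l}=q^l+\big(h-\lambda\gamma+o(1)\big)\frac{q^{l-1}}w\le q^l .$$

Now let $\nu=0$. For $l=2$ we have $\lambda\gamma_0\ge\lambda(1-\beta)/3=\frac{6d+1}{3d+3}>1$. For $l\ge3$, the inequality $1-z\le e^{-z}$ gives
$$\gamma_0\ge1-e^{-l/(2w)}\ge\frac l{2w+l}\ge\frac1{2(d+1)},\qquad \frac\lambda d\ge\exp\frac{ld+\binom l2}{w}\ge e\,\frac{l(d+1)}w.\tag{1}$$
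Hence $\lambda\gamma_0\ge\frac e2\cdot\frac{ld}{ld+1}>1$. ∎

For the converse, we first show that a matrix which saves tests must have many light columns, whose private sets block few $(l+1)$-sets. For a family $G$ of $l$-sets of rows, let $\nabla G$ be the family of $(l+1)$-sets that contain a member of $G$.

**Lemma 4.** *Fix $d,\nu,l$ and an integer $h\ge1$, and let $q\to\infty$ through values with $\Delta(q)\ge h$. Consider a $(d,\nu)$-disjunct matrix with $t=wq-h$ rows, $n$ columns and row weights at most $q^l$. It has a set $J$ of columns, of weights $w-s_j<w$ and with no private sets of size less than $l$, such that*
$$T:=\sum_{j\in J}\frac{s_j}d\binom{w-d}l\ge\Big(\frac h\lambda-o(1)\Big)\binom tl .\tag{2}$$
*Moreover, the family $G$ of private $l$-sets of these columns has the following properties.*

*(i) $|\nabla G|\le(1-\beta+o(1))\binom t{l+1}$.*

*(ii) Every row that lies in a member of $G$ lies in at least $(\beta-o(1))\binom tl$ sets of size $l+1$ outside $\nabla G$.*

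*Proof.* Call a column *light* if its weight $w-s_j$ is less than $w$. The matrix has at most $tq^l=wn-hq^l$ ones, so
$$\sum_{j\text{ light}}s_j\ \ge\ hq^l+\#\{\text{columns of weight more than }w\}.\tag{3}$$
Only $O(q^l)$ columns have a private set of size at most $l$. By Lemma 2(a) these include all light columns, so both sides of (3) are $O(q^l)$.

Thus all but $O(q^l)$ columns have weight exactly $w$ and no private set of size at most $l$. Call these columns *ordinary*. By Lemma 2(b) with $k=l+1$ and $s=d$, all their $(l+1)$-subsets are private. None of these subsets contains a private $l$-set of any column.

Let $\rho_x\le q^l$ be the number of ordinary columns through row $x$. Then $\sum_x(q^l-\rho_x)=O(q^l)$. So all but $O(\sqrt q)$ rows satisfy $\rho_x\ge(1-q^{-1/2})q^l$. Call the other rows *exceptional*.

Discard the light columns that have a private set of size less than $l$, or a private $l$-set containing an exceptional row. There are $O(q^{l-1/2})$ of them. Let $J$ consist of the remaining light columns. Then (3) gives (2).

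The ordinary columns contain $(1-o(1))n\binom w{l+1}=(\beta-o(1))\binom t{l+1}$ distinct $(l+1)$-sets, all outside $\nabla G$. This is (i). A non-exceptional row $x$ lies in $\rho_x\binom{w-1}l=(\beta-o(1))\binom tl$ of them, which gives (ii). ∎

When $l=2$, the family $G$ is a graph, and the answer can be found for all $d$ and $\nu$.

**Theorem 2.** *Let $l=2$, and fix $d\ge2$ and $\nu\ge0$. For all sufficiently large $q$, we have $\Delta(q)=1$ if*
$$\nu(d+\nu+1)\le d^2+d/3,\tag{4}$$
*and $\Delta(q)=0$ otherwise.*

*Proof.* Put $u=w-d=d+\nu+1$. Then $\lambda=dw^2/(u(u-1))$, and (4) is equivalent to $u(u-1)\le d(w+1/3)$. Also $w\ge5$ and $\beta=1-3/w+2/w^2>4/9$.

*Lower bound on the number of tests.* Suppose $\Delta(q)\ge h\ge1$ for infinitely many $q$, and take $G$ from Lemma 4. Let $G$ have $\gamma t^2/2$ edges. Lemma 2(b) gives $|G|\ge T$, so $\gamma\ge h/\lambda-o(1)$.

The following bound on $\gamma$ is due to Füredi and Zhao [15], and we include its short proof. Let $x$ be a vertex of maximum degree $at$, so that $a\ge\gamma$. The triples through $x$ outside $\nabla G$ correspond to non-adjacent pairs of non-neighbors of $x$. At most $a^2t^2$ edges meet the neighborhood of $x$. Hence (ii) gives
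$$\beta-o(1)\le(1-a)^2\qquad\text{and}\qquad\beta-o(1)\le(1-a)^2+2a^2-\gamma .$$
The first inequality forces $a<1/3$. The function $(1-a)^2+2a^2$ decreases on $[0,1/3]$, so the second gives $\beta-o(1)\le f(\gamma)$, where $f(z)=1-3z+3z^2$. Since $f$ also decreases there, $h/\lambda\le1/3$ and $f(h/\lambda)\ge\beta$.

For $y>0$, direct expansion shows that $f((w+y)/w^2)<\beta$ exactly when
$$y-\frac13>\frac{2y}w+\frac{y^2}{w^2}.\tag{5}$$
Every such $y$ therefore satisfies $h/\lambda<(w+y)/w^2$, that is,
$$h\,u(u-1)<d(w+y).$$
The value $y=1$ satisfies (5) because $w\ge5$. As $d\le u-1$ and $w+1\le2u$, we get $h=1$.

If $\nu\ge2$, then $w\ge2d+3$, and $y=\frac{d+1}{3d}$ satisfies (5). Indeed, (5) then reads $1>\frac{2(d+1)}w+\frac{(d+1)^2}{3dw^2}$, where the first term on the right is at most $1-1/w$ and the second is less than $1/w$. Thus $3u(u-1)<3dw+d+1$, and integrality gives (4). If $\nu\le1$, then (4) holds for every $d\ge2$.

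*Achievability.* Theorem 1 always gives $\Delta(q)\ge0$. Put $z=1/w$ and $g=z+z^2/3$. Then
$$(1-g)^3=\beta+2z^3+z^4/3-g^3>\beta ,$$
because $g^3=z^3(1+z/3)^3<2z^3$. So $\gamma_0>g$. Under (4) we have $\lambda\gamma_0>\lambda g\ge1$, and Theorem 1 gives $\Delta(q)\ge1$. ∎

For $l\ge3$, each member of $G$ lies in about $t$ members of $\nabla G$, but one $(l+1)$-set may contain as many as $l+1$ members of $G$. Plain counting loses this factor. The next lemma will show that such overlaps bring no gain when $d$ is large.

Let $\mathcal C$ be a family of sets of sizes between $2$ and $l-1$. For an $l$-set $E$, let $m(E)$ be the number of its $(l-1)$-subsets that contain a member of $\mathcal C$. Call $E$ *crowded* if it contains two members of $\mathcal C$ of the same size $i$ that share $i-1$ points.

**Lemma 5.** *For every $l\ge3$ and $\delta>0$ there is $K\ge1$ such that the following holds for all $d\ge K$, $\nu\ge0$ and $1\le s\le d$. Let the $l$-subsets of a set of size $w-s$ be partitioned into $\mathcal P$ and $\mathcal N$, where $\mathcal N$ has no matching of size $d-s+1$. Then, for every $\mathcal C$ as above,*
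$$\sum_{E\in\mathcal P}\frac1{1+m(E)}+K\cdot\#\{E\in\mathcal P:E\text{ is crowded}\}\ \ge\ (1-\delta)\frac sd\binom{w-d}l .$$

The proof is in Appendix B. To state the result for $l\ge3$, define
$$S_l(\theta)=\frac{l\,(l+\theta)^{l-1}}{2\,(l-1+\theta)^l},\qquad\theta\ge0 .$$
This function decreases strictly to $0$, and $S_l(0)=\frac12\big(\frac l{l-1}\big)^l>1$. Let $\theta_l$ be the positive solution of $S_l(\theta)=1$. For example, $\theta_2=(\sqrt5-1)/2$ and $\theta_3\approx0.78$.

**Theorem 3.** *For every $l\ge3$ and $\varepsilon>0$ there is $d_0$ with the following property. Fix $d\ge d_0$ and $\nu\ge0$. For all sufficiently large $q$, we have $\Delta(q)\in\{0,1\}$. Moreover, $\Delta(q)=1$ if $\nu\le(\theta_l-\varepsilon)d$, and $\Delta(q)=0$ if $\nu\ge(\theta_l+\varepsilon)d$.*

*Proof.* Fix a small $\delta>0$ and take $K$ from Lemma 5. Choose $\eta>0$ with $K(l+1)2^ll^3\eta\le\delta$. Set $\eta_{l-1}=\eta$ and $\eta_{i-1}=\eta_i^3$ for $2\le i\le l-1$. Let $d\ge\max\{K,2l/\eta_1\}$. Suppose $\Delta(q)\ge h\ge1$ for infinitely many $q$, and take $J$ and $G$ from Lemma 4. We will show that
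$$(1-\delta)^3h\le\lambda\gamma_0.\tag{6}$$

For $1\le i\le l-1$, call an $i$-set *popular* if it lies in at least $\eta_it^{l-i}$ members of $G$. A row in $D$ members of $G$ lies in at least $D(t-l)/l$ members of $\nabla G$. By (ii), $D\le(1-\beta+o(1))t^{l-1}$. Since $1-\beta\le\binom{l+1}2/w<l/d$, no singleton is popular. Let $\mathcal C$ be the family of inclusion-minimal popular sets.

There are at most $2^l|G|/(\eta_it^{l-i})$ popular $i$-sets. Each $(i-1)$-subset of an $i$-set in $\mathcal C$ is unpopular, so it lies in at most $l\eta_{i-1}t/\eta_i=l\eta_i^2t$ popular $i$-sets. The number of crowded $l$-sets is therefore at most
$$\sum_{i=2}^{l-1}\frac{2^l|G|}{\eta_it^{l-i}}\cdot l\cdot l\eta_i^2t\cdot t^{l-i-1}\le2^ll^3\eta|G| .$$

Put $\Sigma=\sum_{E\in G}1/(1+m(E))$, so that $|G|\le(l+1)\Sigma$. By Lemma 2(b), we may apply Lemma 5 to each column of $J$, with $\mathcal P$ its family of private $l$-sets. These families partition $G$. Summing gives
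$$(1+\delta)\Sigma\ge(1-\delta)T.\tag{7}$$

Now fix $E\in G$. An $(l-1)$-subset of $E$ that contains no member of $\mathcal C$ is unpopular, so fewer than $\eta t$ rows complete it to a member of $G$. Hence, for all but at most $l\eta t$ rows $z\notin E$, the set $E\cup\{z\}$ contains at most $1+m(E)$ members of $G$. Share each member of $\nabla G$ equally among the members of $G$ inside it. This gives
$$|\nabla G|\ge(t-l-l\eta t)\Sigma\ge(1-\delta-o(1))\,t\,\Sigma .$$
Together with (7), (2) and (i), it yields $(1-\delta)^3(l+1)h/\lambda\le1-\beta$, which proves (6).

Finally, $\gamma_0=\frac l{2w}(1+O_l(1/w))$. Therefore
$$\lambda\gamma_0=(1+O_l(1/d))\,S_l(\nu/d)$$
uniformly in $\nu$. Take $\delta$ small and then $d_0$ large, in terms of $l$ and $\varepsilon$. Since $S_l(0)\le27/16<2$, inequality (6) excludes $h=2$. Since $S_l(\theta_l+\varepsilon)<1$, it excludes $h=1$ when $\nu\ge(\theta_l+\varepsilon)d$. Theorem 1 gives $\Delta(q)\ge0$ in all cases, and $\Delta(q)\ge1$ when $\nu\le(\theta_l-\varepsilon)d$. ∎

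Some lower bound on $d$ in terms of $l$ is necessary. By (1) and Theorem 1, when $d$ is fixed and $\nu=0$, the number of tests that can be saved for large $q$ grows at least exponentially in $l$.

### B. General Test Sizes

A matrix with $t$ tests of size at most $\rho$ has at most $t\rho$ ones. The following bound applies with no restriction on the column weights.

**Theorem 4.** *Let $l\ge1$ and $t\ge2w_l^{l+1}$. Every $(d,\nu)$-disjunct $t\times n$ matrix has at least*
$$w_{l+1}\,n-d\,\frac{(t)_{l+1}}{(w_l)_{l+1}}$$
*ones.*

*Proof.* As in Lubell's proof of Sperner's theorem, order the rows at random. Let $\pi_j$ be the probability that some initial segment is a private set of column $j$. Private sets of different columns are never nested, so $\sum_j\pi_j\le1$. Let $v_j$ be the weight of column $j$, and put $p_l=(w_l)_{l+1}/(t)_{l+1}$. It suffices to prove
$$\pi_j\ge p_l\,\frac{w_{l+1}-v_j}d.\tag{8}$$
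This is trivial if $v_j\ge w_{l+1}$. If the column has a private set of size at most $l$, then $\pi_j\ge1/\binom tl\ge(l+1)p_l$, because $t-l\ge2(w_l)_{l+1}$. This is enough, since $v_j\ge w_0$. In the remaining case, (8) follows from Lemma 2(b) with $k=l+1$. ∎

Inequality (8) also gives a version of the results of Section III-A with an explicit range of $q$.

**Corollary 1.** *In the notation of Section III-A, if $q\ge2w^l$, then $\Delta(q)\le8d(1/\beta-1)$. For prime powers $q\ge2w^l$, the Kautz–Singleton matrix is therefore within $8(l+1)$ tests of optimal when $d\ge l+1$, and exactly optimal when $w>(8d+1)\binom{l+1}2$.*

*Proof.* Suppose $\Delta=\Delta(q)>0$, and pad an optimal matrix with zero rows so that $t=wq$. It has at most $wn-\Delta q^l$ ones. We have
$$\frac{(w)_{l+1}}{(w-d)_l}=w\prod_{i=0}^{l-1}\Big(1+\frac{d-1}{w-d-i}\Big)\le w\Big(\frac l{l-1}\Big)^l\le4w .$$
Hence $p_{l-1}/p_l\ge(t-l)/(4w)\ge2d$ and $q^lp_{l-1}\ge\beta/4$. Also $np_l\ge\beta$. Use (8) when $v_j\ge w$, and (8) with $l-1$ in place of $l$ when $v_j<w$. In both cases,
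$$\pi_j\ge p_l+(w-v_j)\frac{p_{l-1}}{2d}.$$
Summing gives $1\ge\beta+\Delta\beta/(8d)$. The last two assertions follow from $1-\beta\le\binom{l+1}2/w$. ∎

We now give the asymptotic formula, which is proved in Appendix C.

**Theorem 5.** *Let $n\to\infty$, and let the integers $d\ge2$, $\nu\ge0$ and $\rho$ depend on $n$. Assume $d+\nu=n^{o(1)}$, $\rho\ge w_1/(\nu+1)$ and $\rho=o(n/d^2)$. Put $\kappa=n/\rho$ and $l=\max\{1,\lfloor\log_\kappa n-\frac12\rfloor\}$. Then*
$$t(d,\nu,n,\rho)=(1+o(1))\,x\,\frac n\rho,$$
*where $x$ is the unique solution of*
$$x=\max\Big\{w_l,\ w_{l+1}-\frac{d\,(x\kappa)^{l+1}}{n\,(w_l)_{l+1}}\Big\}.\tag{9}$$

The formula covers three kinds of behavior.

- If $\rho=\Theta(n^\alpha)$ with $\frac{k-1}k<\alpha<\frac k{k+1}$, then $x\sim w_k$. This is attained by splitting the tests of $\mathrm{KS}(Q,k)$, with $Q=\Theta(n^{1/(k+1)})$, as in Lemma 1. The case $k=1$ supplies, asymptotically, the explicit optimal construction for $\alpha<1/2$ requested in [1].
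- If $\rho=c\,n^{l/(l+1)}$, then $x=w_l$ for $c^{l+1}\le w_l^{l+1}/(w_l)_{l+1}$. For larger $c$, it solves $x+d(x/c)^{l+1}/(w_l)_{l+1}=w_{l+1}$ and rises continuously towards $w_{l+1}$.
- If $\rho=n^{1-o(1)}$, then $x\sim d\log n/\log(n/\rho)+\nu$.

## IV. Conclusion & Discussion

Among disjunct matrices with the same limit on test size, the Kautz–Singleton construction over a large field wastes at most one test when $l=2$ or when $d$ is large in terms of $l$. The noise level decides whether that test is wasted.

Several questions remain. For $l\ge3$, we have not determined $\Delta(q)$ in general for small $d$, or for $\nu/d$ very close to $\theta_l$. Theorems 1–3 give no explicit threshold for $q$, and the matrices that save a test are not explicit. An algebraic construction with $(ld+1)q-1$ tests would be of interest. Theorem 5 leaves open the leading constant for test sizes between $n/d^2$ and $n/d$. Finally, as in [1], our optimality statements concern disjunct matrices. Separable matrices can use fewer tests [5], and the methods of [14] may lead to a similar staircase for them.

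## Appendix

### A. Proof of Lemma 3

Call a subset of $\mathbb Z_t$ *Sidon* if the differences of its ordered pairs of distinct elements are all distinct. Distinct subsets of size at least $2$ of a Sidon set lie in distinct full orbits. A Sidon set of bounded size stays Sidon on adding any point, with $O(1)$ exceptions.

Color each orbit of $k$-sets independently, red with probability $\gamma$ and blue otherwise. We run the same argument twice:

- for red, with $(r,v,p)=(k,\ w_{k-1},\ \gamma)$;
- for blue, with $(r,v,p)=(k+1,\ w_k,\ 1-\gamma)$.

In both runs $v>r$. Call a set *good* if it is Sidon and all its $k$-subsets have the color of the run.

Let $A$ be a Sidon $r$-set, and let $\mathcal B$ be an orbit of sets of size $k$ or $r$ with no member inside $A$. Then
$$\#\{v\text{-sets containing }A\text{ and a member of }\mathcal B\}=O(t^{v-r-1}).\tag{10}$$
Indeed, $O(1)$ members of $\mathcal B$ meet $A$, and each adds at least one point. Each of the at most $t$ other members adds at least two points.

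Condition on $A$ being good. The expected number of good $v$-sets containing $A$ is $(1+o(1))D$, where $D=p^{\binom vk-\binom rk}\binom t{v-r}$. By (10), each remaining color affects this number by $O(t^{v-r-1})$. These effects sum to $O(t^{v-r})$, so their squares sum to $O(t^{2(v-r)-1})$. By the bounded differences inequality, a deviation of $t^{-1/4}D$ has probability $e^{-\Omega(\sqrt t)}$. The same calculation applies to the number of good $r$-sets, which each color affects by $O(t^{r-1})$.

We can therefore fix one coloring for which, in both runs, there are $(p^{\binom rk}+o(1))\binom tr$ good $r$-sets, and each lies in $(1+o(1))D$ good $v$-sets.

Form a hypergraph whose vertices are the orbits of good $r$-sets. Each orbit of good $v$-sets gives an edge, consisting of the $\binom vr$ orbits of its $r$-subsets. Counted with multiplicity, the edges through the orbit of $A$ correspond to the good $v$-sets containing $A$. So all degrees are $(1+o(1))D$, and by (10) any two vertices lie in $O(D/t)$ edges.

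Give each edge the reciprocal of the maximum degree as its weight, adding the weights of parallel edges. Proposition 3 yields a matching that covers almost all vertices. It has $(p^{\binom rk}-o(1))\,t^{r-1}/(v)_r$ edges, as required.

Take as columns the members of the orbits chosen in the two runs. Two columns from one orbit share at most one row, by the Sidon property. Two columns from different orbits of the same run share no $r$-set, since the edges form a matching. A red and a blue column share no $k$-set. Thus a column of weight $w_{k-1}$ meets every other column in at most $k-1$ rows, and a column of weight $w_k$ meets every other column in at most $k$ rows. The matrix is $(d,\nu)$-disjunct. ∎

### B. Proof of Lemma 5

Suppose there are counterexamples with $K\to\infty$. All asymptotics refer to this sequence, with $l$ and $\delta$ fixed, and we pass to subsequences freely. Let $V$ be the ground set, put $v=|V|=w-s\to\infty$, and let $B=\frac sd\binom{w-d}l\le\binom vl$. In a counterexample,
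$$|\mathcal P|\le(l+1)B,\qquad\#\{E\in\mathcal P:E\text{ is crowded}\}=o(B).\tag{11}$$
We obtain a contradiction by proving $\sum_{E\in\mathcal P}1/(1+m(E))\ge(1-o(1))B$.

We use the following consequence of the Cauchy–Schwarz inequality.

$(\ast)$ Let $i\ge1$, and suppose each member of a family of $\Omega(v^i)$ $i$-subsets of $V$ has a marked point. Then there are $\Omega(v^{i+1})$ sets $A\cup\{c,c'\}$ of size $i+1$ such that $A\cup\{c\}$ and $A\cup\{c'\}$ are members, marked at $c$ and $c'$.

**Case 1: $s+\nu=\Omega(v)$.** Then $v-l(d-s)=(l-1)s+\nu+1=\Omega(v)$.

*A fractional cover.* Maximize $\sum_{E\in\mathcal N}y_E$ subject to $0\le y_E\le v^{3/2-l}$ and $\sum_{E\ni x}y_E\le1$ for all $x\in V$. Each pair of points carries weight at most $v^{-1/2}$. By Proposition 3, the optimum $\tau$ is at most $(1+o(1))(d-s)$.

By linear programming duality there is $\phi:V\to[0,\infty)$ such that, writing $\phi(E)=\sum_{x\in E}\phi(x)$,
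$$\phi(V)+v^{3/2-l}\sum_{E\in\mathcal N}\max\{0,1-\phi(E)\}=\tau\le v .$$
So all but at most $v^{l-1/4}$ members of $\mathcal N$ have $\phi(E)\ge1-v^{-1/4}$. By complementary slackness, $\phi$ is positive on at most $l\tau$ points. Replace $\phi$ by $\min\{1,\phi/(1-v^{-1/4})\}$. Then:

- $\phi$ takes values in $[0,1]$ and has mean $\mu\le(d-s)/v+o(1)$;
- $\phi$ vanishes on $\Omega(v)$ points;
- all but $o(v^l)$ of the $l$-sets with $\phi(E)<1$ belong to $\mathcal P$.

*Cheap sets are rare.* Call $C\in\mathcal C$ *cheap* if $\phi(C)<i/(i+1)$, where $i=|C|$. Mark a point of $C$ where $\phi$ is smallest. Its value is less than $1/(i+1)$.

Suppose there are $\Omega(v^i)$ cheap sets of some size $i$. The sets given by $(\ast)$ satisfy $\phi(A\cup\{c,c'\})<1$. Adding $l-i-1$ zeros of $\phi$ produces $\Omega(v^l)$ crowded $l$-sets with $\phi(E)<1$. Almost all of these are in $\mathcal P$, contrary to (11). Hence only $o(v^l)$ sets of size $l$ contain a cheap set.

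*A pointwise bound.* For an $l$-set $E$, define
$$R(E)=\frac1l\sum_{x\in E}\big(1-l\phi(x)\big)\prod_{y\in E\setminus\{x\}}\big(1-\phi(y)\big).$$
Clearly $R(E)\le1$, and $R(E)\le0$ if $\phi$ takes the value $1$ on $E$. Otherwise,
$$R(E)=\prod_{x\in E}\big(1-\phi(x)\big)\cdot\Big(1-\frac{l-1}l\sum_{x\in E}\frac{\phi(x)}{1-\phi(x)}\Big).$$
The function $z/(1-z)$ is convex and increasing, which has two consequences.

- If $\phi(E)\ge1$, the last sum is at least $l/(l-1)$. So $R(E)\le0$.
- If $E$ contains a set $C\in\mathcal C$ that is not cheap, the terms from $C$ already sum to at least $1$. Also $\phi(C)\ge2/3$. So $R(E)\le e^{-2/3}/l<1/(l+1)$.

If $E$ contains no member of $\mathcal C$, then $m(E)=0$. In all cases $m(E)\le l$. Thus, apart from $o(v^l)$ sets, we have $R(E)\le0$ for $E\notin\mathcal P$ and $R(E)\le1/(1+m(E))$ for $E\in\mathcal P$.

The mean of $R$ over $l$ independent uniform points is $(1-l\mu)(1-\mu)^{l-1}$, and its mean over $l$-subsets differs from this by $o(1)$. This expression decreases in $\mu$ on $[0,1/l]$. At $\mu=(d-s)/v$ it equals
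$$\frac{\big((l-1)s+\nu+1\big)(w-d)^{l-1}}{v^l}\ \ge\ \frac sd\Big(\frac{w-d}v\Big)^l .$$
The left side is bounded away from zero, so the additive errors are negligible. Summing $R$ over all $l$-sets gives the required bound.

**Case 2: $s+\nu=o(v)$.** Now $v\sim ld$, so
$$B\sim\Big(1-\frac1l\Big)^l s\binom v{l-1}.\tag{12}$$
In particular $|\mathcal P|=O(sv^{l-1})=o(v^l)$.

*Finding $s$ points that lie in few members of $\mathcal N$.* Let $Z$ be the set of points in at least $\frac1{2l}\binom v{l-1}$ members of $\mathcal P$. Then $|Z|=O(s)=o(v)$. Fix $\xi>0$, and let $X$ be the set of points of $Z$ in at most $\xi v^{l-1}$ members of $\mathcal N$.

Greedily cover $Z\setminus X$ by disjoint members of $\mathcal N$, each meeting $Z$ in one point. This is possible because only $o(v)$ points must be avoided at each step. Let $V'$ be the set of points outside $Z$ and these members, and take a maximum matching of $\mathcal N$ inside $V'$. It covers $(1-o(1))v$ points, since $|\mathcal P|=o(v^l)$.

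Suppose it misses $l$ points $x_1,\dots,x_l\in V'$. Choose $l-1$ of its members at random and order each at random. Let $E_i$ consist of $x_i$ and the $i$-th point of each chosen member. The set $E_i\setminus\{x_i\}$ is uniform on a $1-o(1)$ fraction of all $(l-1)$-sets. As $x_i\notin Z$, the probability that $E_i\in\mathcal P$ is at most $\frac1{2l}+o(1)$. So some choice has all $E_i\in\mathcal N$, which enlarges the matching, a contradiction.

Thus a matching in $\mathcal N$ covers all but at most $l-1$ points of $V\setminus X$. It has at most $d-s$ members, so
$$|X|\ge v-l(d-s)-(l-1)=(l-1)(s-1)+\nu+1\ge s .$$
Letting $\xi\to0$ slowly and discarding surplus points, we obtain a set $X$ of exactly $s$ points, each in $o(v^{l-1})$ members of $\mathcal N$, uniformly.

*Counting through these points.* By (11), all but $o(s)$ points $x\in X$ lie in $o(v^{l-1})$ crowded $l$-sets, uniformly. Fix such an $x$. Then $\mathcal C$ has $o(v^{i-1})$ members of size $i$ through $x$ inside $V$, for each $2\le i\le l-1$. It also has $o(v^i)$ members of size $i$ inside $V$, for each $i\le l-2$. Otherwise we apply $(\ast)$ with arbitrary marks, in the first case after removing $x$ from these members. Adding $x$ and arbitrary further points gives $\Omega(v^{l-1})$ crowded sets through $x$.

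Consequently, almost every $l$-set $E$ with $E\cap X=\{x\}$ lies in $\mathcal P$ and contains no member of $\mathcal C$, except possibly $E\setminus\{x\}$. Such a set has $m(E)\le1$. Therefore
$$\sum_{E\in\mathcal P}\frac1{1+m(E)}\ge\Big(\frac12-o(1)\Big)s\binom v{l-1}.$$
This exceeds $B$ by (12), because $(1-1/l)^l<1/e$. ∎

### C. Proof of Theorem 5

The right side of (9) is continuous and nonincreasing for $x>0$, so the solution is unique and lies in $[w_l,w_{l+1}]$. Put $L=(x\kappa)^{l+1}/(w_l)_{l+1}$. Then (9) says
$$xn=w_{l+1}n-d\min\{n,L\}.\tag{13}$$
We have $\kappa\to\infty$ and $n<\kappa^{l+3/2}$. If $l\ge2$, then also $n\ge\kappa^{l+1/2}$. By passing to subsequences, we may assume that $l$ is constant or tends to infinity.

**Constant $l$: lower bound.** Here $w_{l+1}=\kappa^{o(1)}$. Let an optimal matrix have $t=y\kappa$ rows. Every column is nonzero, so $y\ge1$ and Theorem 4 applies. We may assume $y\le w_{l+1}$. Theorem 4 gives
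$$y\ge w_{l+1}-\frac{d\,(y\kappa)^{l+1}}{n\,(w_l)_{l+1}} .$$
If $x>w_l$, this implies $y\ge x$ by monotonicity. If $x=w_l$ and $l=1$, use Proposition 1. If $x=w_l$ and $l\ge2$, Theorem 4 with $l-1$ gives $y\ge w_l-dt^l/n=w_l-o(1)$.

**Constant $l$: achievability.** First suppose $n=o(\kappa^{l+1})$. Choose a prime $Q$ between $n^{1/(l+1)}$ and $2n^{1/(l+1)}$, and keep $n$ columns of $\mathrm{KS}(Q,l)$. Lemma 1 gives at most $w_l\kappa+w_lQ=(1+o(1))w_l\kappa$ tests.

We may now assume $n=\Omega(\kappa^{l+1})$, so that $w_{l+1}=o(\rho)$. Fix $\varepsilon>0$. Along a subsequence, either $d$ and $\nu$ are constant, or $d+\nu\to\infty$.

If $d$ and $\nu$ are constant, apply Lemma 3 with $k=l+1$, $t=\lceil(1+\varepsilon)x\kappa\rceil$ and $\gamma=1/(1+\varepsilon)$. It provides at least $L$ columns of weight $w_l$, and $\Omega(t^{l+2})\gg n$ columns of weight $w_{l+1}$. Take $\lceil n/t\rceil$ orbits, the lighter ones first. By (13), each row has weight at most $xn/t+w_{l+1}\le\rho$.

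If $d+\nu\to\infty$, then $(w_l)_{l+1}\sim w_l^{l+1}$. By the prime number theorem, choose primes $Q\sim(1+\varepsilon)x\kappa/w_l$ and $Q'\le Q/w_{l+1}$ with $Q'\sim Q/w_{l+1}$. The matrix $\mathrm{KS}(Q,l)$ has $t=w_lQ$ rows and $Q^{l+1}\ge L$ columns. Inside each of its $w_l$ blocks, place a copy of $\mathrm{KS}(Q',l+1)$ as additional columns. Each copy has $\kappa^{l+2-o(1)}\ge n$ columns. An additional column meets an original one in at most one row, so the whole matrix is $(d,\nu)$-disjunct.

Keep $n_1=\min\{n,Q^{l+1}\}$ original columns and $n_2=n-n_1$ additional ones. Spread the latter evenly over the blocks, and balance each selection as in Section II-B. By (13), every row has weight at most
$$\frac{n_1}Q+\frac{n_2}{w_lQ'}+3=(1+o(1))\frac{w_ln_1+w_{l+1}n_2}t+3\le(1+o(1))\frac{xn}t+3\le\rho .$$
In both cases $t\sim(1+\varepsilon)x\kappa$, and $\varepsilon$ is arbitrary.

**Growing $l$: lower bound.** Now $x\sim w_l$. Assume $t\le w_{l+1}\kappa$, fix $0<\varepsilon<1$, and let $k=\lfloor(1-\varepsilon)l\rfloor$. A column $j$ of weight $v<w_k$ has $w_{i-1}\le v<w_i$ for some $1\le i\le k$. With $\pi_j$ as in the proof of Theorem 4, Lemma 2(a) gives
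$$\frac1{\pi_j}\le d\,\frac{\binom ti}{\binom vi}\le d\,(e\kappa)^i\Big(\frac{w_{l+1}}{w_{i-1}}\Big)^i\le d^2e^{2l+1}\kappa^k .$$
For the last step, the final power is at most $(2(l+1)/i)^i\le e^{l+1}$ when $i\ge2$, and at most $(l+1)d+1\le de^{l+1}$ when $i=1$.

The right side is $o(n)$, because $d^2\le\kappa\to\infty$ and $n\ge\kappa^l$. Since $\sum_j\pi_j\le1$, only $o(n)$ columns have weight below $w_k$. Thus $t\rho\ge(1-o(1))w_kn\ge(1-\varepsilon-o(1))xn$.

**Growing $l$: achievability.** Let $Q=r^2$ be a power of $4$ within a factor $4$ of $\kappa/\log(\kappa/d^2)$. Then $Q=o(\kappa)$, $d=o(r)$ and $\log Q\sim\log\kappa$. Put
$$k=\lceil\log_Qn\rceil\sim l,\qquad w=\Big\lceil\frac{w_k}{1-2d/(r-1)}\Big\rceil\sim x .$$

Garcia and Stichtenoth [18] give function fields $F_1\subset F_2\subset\cdots$ over $\mathbb F_Q$ with the following properties. The field $F_1$ is rational, each step is Galois of degree $r$, and $F_m$ has genus at most $r^m$. One rational place of $F_1$ is totally ramified throughout the tower, and $r^2-r$ others split completely.

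Since $r$ is a power of $2$, the steps can be refined into quadratic ones. By the Hurwitz formula, the resulting field of degree $2^j$ over $F_1$ has genus $g\le1+r2^j$. It has $(r^2-r)2^j$ rational places above the split places, and one more, $P$, above the ramified place. Choose the least $j\ge0$ with $(r^2-r)2^j\ge w$. Then $g-1\le2w/(r-1)$, where for $j=0$ we use $g=0$.

The Riemann–Roch space of $(g+k-1)P$ contains at least $Q^k\ge n$ functions. Evaluate $n$ of them at $w$ rational places other than $P$. Two of the resulting words agree in at most $g+k-1$ positions, and
$$w-d(g+k-1)\ge w\Big(1-\frac{2d}{r-1}\Big)-dk\ge\nu+1 .$$
So the matrix of Section II-B is $(d,\nu)$-disjunct, with $wQ$ rows and $wn$ ones. Lemma 1 gives $t(d,\nu,n,\rho)\le w\kappa+wQ=(1+o(1))x\kappa$. ∎
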